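\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\piD}{\pi_{\mathcal{D}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\br}{\mathrm{br}}

\title{A Short Proof of the Performance Guarantee\\ for Branched Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hiraoka et al.\ (2021) bounded the gap between the true return of a policy and its return under $k$-step branched rollouts in model-based meta-reinforcement learning.
Their proof uses a reduction to Markov decision processes, a recursive lemma on switching dynamics, and a case analysis over time.
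In this paper, we replace that argument with one union bound, applied to a product of truncated likelihood ratios on real trajectories.
The proof gives the full theorem with a smaller coefficient of the policy divergence, and it also covers full-model-based rollouts.
A two-state example shows that the resulting coefficients are optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model-based reinforcement learning (RL) trains a policy on simulated experience, so one needs to know how far the simulated return can be from the true one.
In meta-RL the task is hidden, and both the policy and the model depend on the history of the episode.

\textbf{Branched rollouts} \citep{janner2019trust} limit the effect of model error by simulating only $k$ steps from each real history.
The main theorem of \citet[Theorem~2]{hiraoka2021meta} is a performance guarantee for this scheme in meta-RL, and it is the basis of their algorithm M3PO.

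The difficulty is that three processes are involved.
The guarantee compares the current policy in the real environment with the branched process, while the model error is known only on average under the data-collection process.
The existing proof therefore estimates the distance from each of the first two processes to the third and adds the results.

In this paper, we compare the first two processes directly.
We multiply the probability of each history under the data-collection process by its one-step likelihood ratios, each truncated at $1$.
The resulting measure lies below \emph{both} distributions of interest, factor by factor.
Their distance is thus at most the mass lost in the reweighting, and a union bound estimates this mass.
We define the returns in Section~\ref{sec:formulation} and state the guarantees in Section~\ref{sec:guarantees}.
Their proofs are in Appendices~\ref{app:lemma} and~\ref{app:proofs}.

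We make two contributions.\\
\textbf{A simpler proof:}
(1) We prove the theorem of \citet{hiraoka2021meta} for every discount factor and rollout length.
We need no value functions, recursion on visitation probabilities, coupling construction, or separate treatment of $t<k$ and $t\ge k$.\\
\textbf{Optimal coefficients:}
(2) Each action is charged for policy divergence once, so the coefficient of that divergence no longer grows with $k$.
Neither coefficient in our bound can be lowered.

\section{Related work}\label{sec:related}

The closest work is \citet{hiraoka2021meta}, which refines the analysis of \citet{janner2019trust} by averaging over all branches that reach a given time.
Theirs is the only earlier proof of this theorem that we know.
It passes to a Markov decision process (MDP) on histories, proves a switching lemma with four error parameters by recursion, and splits time into three ranges.
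In two of these it applies the lemma on both sides of a triangle inequality.
One step omits the cost of the last action; Appendix~\ref{app:remarks} explains this repairable slip.
\citet{lai2020bidirectional} and \citet{fan2020contraction} bound differently defined branched returns, for bidirectional rollouts and for rollouts with a second discount factor, respectively.

Our tools are standard for comparing \emph{two} processes.
Bounding the probability that two policies ever disagree is the method of \citet{kakade2002approximately} and \citet{schulman2015trust}; \citet[Appendix~D.3]{zhu2026dual} give a version for transition models.
\citet{lobel2024optimal} track the overlap of two distributions to obtain an optimal simulation lemma for one policy under uniform model error.
Our example adapts their two-state example.
Products of truncated importance ratios are the traces of Retrace \citep{munos2016safe}, and one-sided likelihood ratios are used to relate sequence-level and stepwise total variation in, e.g., \citet[Appendix~B.5]{xiao2026tv}.
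What we add is the use of a single reweighting of the data-collection process as a common lower bound for the other two.

\section{Preliminaries}\label{sec:prelim}

We write sums, as \citet{hiraoka2021meta} do.
The same proofs work with integrals on continuous spaces (Appendix~\ref{app:remarks}).

\subsection{Meta-RL and partially observable Markov decision processes}\label{sec:pomdp}

A partially observable MDP (POMDP) has hidden states $s_t$, observations $o_t$, actions $a_t$, rewards $r(s_t,a_t)$, and a discount factor $\gamma\in[0,1)$.
Meta-RL is the case $s_t=(\tau_t,o_t)$, where $\tau_t$ is a hidden task that may change over time.
An MDP is the case $s_t=o_t$.
Our results hold for any POMDP.

A policy chooses $a_t$ from the history $h_t=(o_0,a_0,\dots,o_t)$.
In the joint probability of $(s_0,\dots,s_t,h_t,a_t)$, the policy factors do not involve hidden states, so they cancel when we condition on $(h_t,a_t)$.
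The belief $p(s_t\mid h_t)$ is therefore the same for all policies.
So are the law $p(o_{t+1}\mid h_t,a_t)$ of the next observation and the conditional mean reward
\[
\bar r(h_t,a_t)=\sum_{s}p(s\mid h_t)\,r(s,a_t).
\]
We assume $|\bar r|\le\rmax$.
On histories that cannot occur in the real environment, these quantities may be chosen arbitrarily subject to this bound.

\subsection{Total variation and the union bound}

For probability distributions $\mu$ and $\nu$,
\begin{equation}\label{eq:tv}
\TV(\mu,\nu)=\frac12\sum_x|\mu(x)-\nu(x)|=1-\sum_x\min\{\mu(x),\nu(x)\}.
\end{equation}
The first expression gives
\begin{equation}\label{eq:test}
|\E_\mu f-\E_\nu f|\le 2\rmax\,\TV(\mu,\nu)\qquad\text{if } |f|\le\rmax .
\end{equation}
For $x_1,\dots,x_n\in[0,1]$, the union bound for independent events of probabilities $1-x_i$ reads
\begin{equation}\label{eq:union}
1-\prod_i x_i\le\sum_i(1-x_i).
\end{equation}

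\section{Formulating model-based meta-RL}\label{sec:formulation}

Let $\pi$ be the current policy, $\piD$ the data-collection policy, and $p_\theta(o\mid h,a)$ the model.
They may depend on the history in any way, which includes the truncated histories of M3PO.
Along a history $h_t$, abbreviate the one-step probabilities as
\[
\pi^i=\pi(a_i\mid h_i),\quad \piD^i=\piD(a_i\mid h_i),\quad
p^i=p(o_{i+1}\mid h_i,a_i),\quad p_\theta^i=p_\theta(o_{i+1}\mid h_i,a_i).
\]
The three processes assign the following probabilities to $h_t$:
\begin{equation}\label{eq:laws}
\begin{aligned}
P_t&=p(o_0)\prod_{i<t}\pi^i p^i &&\text{(current policy, real environment)},\\
D_t&=p(o_0)\prod_{i<t}\piD^i p^i &&\text{(data collection)},\\
Q_{t,j}&=p(o_0)\prod_{i<t-j}\piD^i p^i\prod_{t-j\le i<t}\pi^i p_\theta^i
&&\text{(last $j$ steps simulated, $0\le j\le t$)}.
\end{aligned}
\end{equation}

For a policy $\sigma$, put $r_\sigma(h)=\sum_a\sigma(a\mid h)\bar r(h,a)$.
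Fix an integer $k\ge1$ and put $n_t=\min(t,k)$.
The true return, the full-model-based return, and the $k$-step branched return are
\begin{gather*}
J=\sum_{t\ge0}\gamma^t\,\E_{P_t}r_\pi,\qquad\qquad
J_\full=\sum_{t\ge0}\gamma^t\,\E_{Q_{t,t}}r_\pi,\\
J_\br=\E_{D_0}r_{\piD}+\sum_{t\ge1}\frac{\gamma^t}{n_t}\sum_{j=1}^{n_t}\E_{Q_{t,j}}r_\pi .
\end{gather*}
By Section~\ref{sec:pomdp}, $J$ equals $\sum_t\gamma^t\,\E[r(s_t,a_t)]$ under $\pi$ in the POMDP.
The definition of $J_\br$ is that of \citet[Appendix~A.1]{hiraoka2021meta}, whose branch index is $n_t-j$.
As in their analysis, simulated histories are scored with $\bar r$.

\section{Performance guarantees}\label{sec:guarantees}

We use the same two error quantities as \citet{hiraoka2021meta}.

\begin{definition}[Model error]\label{def:m}
$\displaystyle\epsilon_m=\sup_t\,\E_{h\sim D_t,\;a\sim\piD(\cdot\mid h)}
\bigl[\TV\bigl(p(\cdot\mid h,a),\,p_\theta(\cdot\mid h,a)\bigr)\bigr].$
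\end{definition}

\begin{definition}[Maximal policy divergence]\label{def:pi}
$\displaystyle\epsilon_\pi=\sup_h\,\TV\bigl(\piD(\cdot\mid h),\,\pi(\cdot\mid h)\bigr).$
\end{definition}

\subsection{Performance guarantee of the full-model-based rollout}

When every transition is simulated, the two errors have equal weight.

\begin{theorem}\label{th:full}
We have
\[
|J-J_\full|\le C_\full:=\rmax\,\frac{2\gamma(\epsilon_\pi+\epsilon_m)}{(1-\gamma)^2}.
\]
\end{theorem}

\subsection{Performance guarantee of the branched rollout}

With branching, the weight of the model error becomes
\[
S_k=\sum_{t\ge1}\gamma^t(n_t+1).
\]

\begin{theorem}\label{th:br}
For every integer $k\ge1$,
\[
|J-J_\br|\le C_\br:=\rmax\left\{\frac{1-\gamma+\gamma^2}{(1-\gamma)^2}\,2\epsilon_\pi+S_k\,\epsilon_m\right\}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\subsection{Comparison of the performance guarantees}

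The discrepancies in Theorems~1 and~2 of \citet{hiraoka2021meta} are
\begin{align*}
C_{\mathrm{Th}1}&=\rmax\left\{\frac{2\gamma(\epsilon_m+2\epsilon_\pi)}{(1-\gamma)^2}+\frac{4\epsilon_\pi}{1-\gamma}\right\},\\
C_{\mathrm{Th}2}&=\rmax\,\frac{1+\gamma^2}{(1-\gamma)^2}\,2\epsilon_\pi\\
&\quad+\rmax\left[\frac{\gamma-k\gamma^k+(k-1)\gamma^{k+1}}{(1-\gamma)^2}
+\frac{\gamma^k-\gamma}{\gamma-1}+\frac{(k+1)\gamma^k}{1-\gamma}\right](\epsilon_\pi+\epsilon_m).
\end{align*}
Their theorems, including the MDP version in their appendix, follow from ours (Appendix~\ref{app:compare}).

\begin{corollary}\label{cor:source}
We have $C_\full\le C_{\mathrm{Th}1}$ and $C_\br\le C_{\mathrm{Th}2}$. Hence
\[
J\ge J_\full-C_{\mathrm{Th}1}\qquad\text{and}\qquad J\ge J_\br-C_{\mathrm{Th}2}.
\]
Moreover, $C_\br$ is nondecreasing in $k$, and its coefficient of $\epsilon_m$ never exceeds that of $C_\full$.
\end{corollary}

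Among bounds linear in the two errors, ours are the best possible (Appendix~\ref{app:sharp}).

\begin{proposition}\label{prop:sharp}
Fix $\gamma$, $k$, and $\rmax$.
For all $\alpha,\beta\in[0,1]$ there is an instance with two states and two actions in which $\epsilon_\pi=\alpha$, $\epsilon_m=\beta$, and
\[
J_\full-J=C_\full+O\bigl((\alpha+\beta)^2\bigr),\qquad
J_\br-J=C_\br+O\bigl((\alpha+\beta)^2\bigr).
\]
Thus no coefficient of $\epsilon_\pi$ or $\epsilon_m$ in Theorems~\ref{th:full} and~\ref{th:br} can be lowered.
\end{proposition}

\section{Conclusion}

We derived the guarantees for branched and full-model-based rollouts from one reweighting of real trajectories.
A history with $t$ actions and $j$ simulated transitions costs at most $t\epsilon_\pi+j\epsilon_m$ in total variation.
Averaging this cost over branches and discounting it over time gives the theorem of \citet{hiraoka2021meta}, with optimal coefficients.

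\appendix
\section{Proofs}

\subsection{The relation of real and branched histories}\label{app:lemma}

\begin{lemma}\label{lem:main}
For $0\le j\le t$, we have $\TV(P_t,Q_{t,j})\le t\epsilon_\pi+j\epsilon_m$.
\end{lemma}

\begin{proof}
Define functions of $h_t$ by
\[
u_i=\min\Bigl\{1,\frac{\pi^i}{\piD^i}\Bigr\},\qquad
v_i=\min\Bigl\{1,\frac{p_\theta^i}{p^i}\Bigr\},\qquad
w=\prod_{i<t}u_i\prod_{t-j\le i<t}v_i,
\]
where a ratio with denominator zero is read as $1$.
Then $u_i\piD^i=\min\{\piD^i,\pi^i\}$ and $v_ip^i=\min\{p^i,p_\theta^i\}$.
Comparing factors in \eqref{eq:laws} gives $wD_t\le\min\{P_t,Q_{t,j}\}$.
By \eqref{eq:tv} and \eqref{eq:union},
\[
\TV(P_t,Q_{t,j})\le\E_{D_t}[1-w]
\le\sum_{i<t}\E_{D_t}[1-u_i]+\sum_{t-j\le i<t}\E_{D_t}[1-v_i].
\]
By \eqref{eq:tv} again,
\begin{align*}
\E_{D_t}[1-u_i\mid h_i]&=\TV\bigl(\piD(\cdot\mid h_i),\,\pi(\cdot\mid h_i)\bigr),\\
\E_{D_t}[1-v_i\mid h_i,a_i]&=\TV\bigl(p(\cdot\mid h_i,a_i),\,p_\theta(\cdot\mid h_i,a_i)\bigr).
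\end{align*}
Under $D_t$ we have $h_i\sim D_i$ and $a_i\sim\piD(\cdot\mid h_i)$, so these quantities have means at most $\epsilon_\pi$ and $\epsilon_m$, respectively.
\end{proof}

\subsection{Proofs of the performance guarantees}\label{app:proofs}

By \eqref{eq:test} and Lemma~\ref{lem:main},
\begin{equation}\label{eq:step}
\bigl|\E_{P_t}r_\pi-\E_{Q_{t,j}}r_\pi\bigr|\le2\rmax\,(t\epsilon_\pi+j\epsilon_m).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:full}]
Take $j=t$ in \eqref{eq:step} and use $\sum_t t\gamma^t=\gamma/(1-\gamma)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:br}]
At $t=0$ we have $P_0=D_0$, and $|r_\pi-r_{\piD}|\le2\rmax\epsilon_\pi$ by \eqref{eq:test}.
For $t\ge1$, average \eqref{eq:step} over $j=1,\dots,n_t$.
This gives
\[
|J-J_\br|\le2\rmax\Bigl\{\epsilon_\pi+\sum_{t\ge1}\gamma^t\Bigl(t\epsilon_\pi+\frac{n_t+1}{2}\,\epsilon_m\Bigr)\Bigr\}=C_\br.
\qedhere
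\]
\end{proof}

\subsection{Comparison of the discrepancies}\label{app:compare}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The quantity $C_\full$ is at most the first term of $C_{\mathrm{Th}1}$.
The three fractions in the square brackets of $C_{\mathrm{Th}2}$ are
\[
\sum_{t=1}^{k-1}t\gamma^t,\qquad \sum_{t=1}^{k-1}\gamma^t,\qquad (k+1)\sum_{t\ge k}\gamma^t,
\]
and they add up to $S_k$. Hence
\begin{equation}\label{eq:slack}
C_{\mathrm{Th}2}-C_\br=\rmax\Bigl\{\frac{2\gamma}{(1-\gamma)^2}+S_k\Bigr\}\epsilon_\pi\ge0 .
\end{equation}
The last two claims hold because $n_t$ is nondecreasing in $k$ and $n_t+1\le2t$ for $t\ge1$.
\end{proof}

\subsection{Optimality of the coefficients}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take an MDP with states \emph{good} and \emph{bad}, started at good, and with actions $0$ and $1$.
The bad state is absorbing.
From good, action $0$ leads to bad with probability $\beta$, and action $1$ leads to bad with probability $1$.
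The model predicts that the state never changes.
The policy $\piD$ always plays $0$, while $\pi$ plays $1$ with probability $\alpha$.
Thus $\epsilon_\pi=\alpha$ and $\epsilon_m=\sup_t(1-\beta)^t\beta=\beta$.
The reward is $\rmax$ at $(\text{good},0)$ and $-\rmax$ elsewhere.

With $a_t$ drawn from $\pi$, the probability of $(\text{good},0)$ at time $t$ is $(1-\alpha)(1-\beta)^{t-j}$ under $Q_{t,j}$ and $(1-\alpha)^{t+1}(1-\beta)^t$ under $P_t$.
The first minus the second is
\[
t\alpha+j\beta+O\bigl(t^2(\alpha+\beta)^2\bigr),
\]
with an absolute implied constant.
Multiplying by $2\rmax$ gives $\E_{Q_{t,j}}r_\pi-\E_{P_t}r_\pi$.
At time $0$, we have $r_{\piD}-r_\pi=2\rmax\alpha$ exactly.
Summing as in Appendix~\ref{app:proofs} gives both expansions, since $\sum_t t^2\gamma^t<\infty$.
For the final claim, set one of $\alpha,\beta$ to zero and let the other tend to zero.
\end{proof}

\subsection{Complementary remarks}\label{app:remarks}

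\paragraph{The last action of a branch.}
The displayed branch probabilities in \citet[Appendix~A.1]{hiraoka2021meta} leave the law of $a_t$ implicit.
We draw $a_t$ from $\pi$, the policy that runs the rollout.
Drawing it from $\piD$ would change $J_\br$ by at most $2\rmax\epsilon_\pi\gamma/(1-\gamma)$.
This is at most the difference \eqref{eq:slack}, so $J\ge J_\br-C_{\mathrm{Th}2}$ holds under either reading.

\paragraph{A step in the earlier proof.}
For their terms B and C, \citet{hiraoka2021meta} bound the $\ell_1$ distance between the laws of $(s_t,a_t)$ under $\pi$ and $\piD$ by $2t\epsilon_\pi$.
However, $t+1$ actions have been drawn by then.
In the example of Appendix~\ref{app:sharp} with $\beta=0$ and $t=1$, the distance is $2(2\alpha-\alpha^2)$, which exceeds $2\alpha$ for $0<\alpha<1$.
Their argument can be repaired by comparing the laws before $a_t$ is drawn.
The triangle inequality through $D_t$ then gives $(t+j)\epsilon_\pi+j\epsilon_m$ in place of the bound in Lemma~\ref{lem:main}, which suffices for $C_{\mathrm{Th}2}$ but does not yield $C_\br$.

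\paragraph{Continuous spaces.}
On standard Borel spaces, two probability kernels have jointly measurable densities with respect to their sum, by the Radon--Nikodym theorem for kernels.
Read $\pi^i,\piD^i$ as densities with respect to $\pi+\piD$, and $p^i,p_\theta^i$ as densities with respect to $p+p_\theta$.
Composing the law of $o_0$ with these two summed kernels alternately gives a finite measure on histories $h_t$.
The products in \eqref{eq:laws}, without the factor $p(o_0)$, are the densities of the three laws with respect to this measure.
All proofs then hold with integrals in place of sums, and no support or absolute-continuity assumption is needed.

\end{document}
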